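# Adaptive Incentive Design with No-Regret Players: A Sharp Monotonicity Threshold for Social Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In which games does charging players a running average of their externalities lead to the social optimum? Maheshwari, Kulkarni, Wu and Sastry proved that it does when the players' learning rule is convergent and the limiting incentive dynamics are cooperative or admit a Lyapunov function. We give conditions on the costs themselves, and we ask only that the players have vanishing regret. In a strictly monotone game with modulus of monotonicity $\omega$, the mechanism converges globally for every smooth strictly convex social cost if $\omega(r)/r^4\to\infty$ as $r\to0$. This threshold is sharp: the mechanism fails in a three-player polynomial game with $\omega(r)\ge r^4/300$. If the game has a potential or the social cost is quadratic, strict monotonicity alone suffices. We also give a corrected update that brings average play to the optimum in exactly the monotone games. Applications include aggregative games, Cournot competition, and global convergence of adaptive tolls on arbitrary networks.

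## 1. Introduction

Selfish players ignore the costs they impose on others, and the classical remedy is to charge each player for this externality. The correct charge depends on the social optimum, which the planner may be unable to compute. Meanwhile, the players are still learning how to play.

Maheshwari, Kulkarni, Wu and Sastry [1] proposed moving the incentive slowly toward the externality of the current strategy profile. Their main theorem gives convergence to the social optimum under two kinds of hypotheses. First, the players follow a faster rule that converges to the equilibrium $x^*(p)$ for each fixed incentive $p$. Second, with $e$ denoting the externality, the equation $\dot p=e(x^*(p))-p$ either is cooperative with suitable behavior at infinity (their condition (C1)) or has a strict Lyapunov function (their condition (C2)). These conditions involve the equilibrium map, and (C2) essentially assumes the stability that one wants to prove.

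Later work establishes stability in particular settings. The extended version [2] assumes that $x^*$ is Lipschitz, and proves local convergence for routing on general networks. Li, Motoki and Zhang [3] treat users who interact only through a price. Vasileiou, Zhang and Zhang [4] show that the social cost $\Phi$ decreases along $\dot p=\nabla\Phi(x^*(p))$, which agrees with the externality dynamics while the equilibrium is interior. They need a smooth strongly monotone game, an interior optimum, and incentives confined to a known sublevel set. Other schemes include trial-and-error tolling [5, 6] and payments that steer no-regret learners in finite games [7].

We study the update of [1] without changing it. Theorem 1 gives global convergence in strictly monotone games under a condition that compares the monotonicity of the game with the nonlinearity of $\nabla\Phi$. It also covers all strictly monotone potential games. Marginal costs need only be continuous, $x^*$ need not be Lipschitz, and the optimum may lie on the boundary. The players need not follow any fixed rule, and their strategies need not converge under fixed incentives.

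For smooth social costs the condition holds when $\omega(r)/r^4\to\infty$, and Proposition 2 shows that a positive lower bound on this ratio is not enough. In particular, (C1) and (C2) cannot simply be deleted from [1], even under strict monotonicity. Theorem 2 removes the obstruction by correcting the update. Proposition 3 shows that the monotonicity hypotheses of both theorems are necessary.

The use of the social cost as a Lyapunov function is shared with [4]. In our setting the equilibrium path need not be differentiable, and the social cost can be constant along a cycle. We therefore average the path over a short time and add a covariance term. The resulting error is controlled by a commutator estimate like the one used by Constantin, E and Titi [8] for the Euler equations. The counterexample was suggested by expansive length-preserving motions of curves [9]. The passage to continuous time is standard [10, 11], as is the principle that no-regret play approaches equilibrium in suitably convex games (see [12]).

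Section 2 sets up the model, Section 3 states the general results, and Section 4 applies them. Section 5 concludes. All proofs are in Appendix A.

### Notations

We write $|\cdot|$ for the Euclidean norm. Subscripts $j,k,l$ denote discrete steps and $t$ denotes continuous time. A solution of a differential equation is *entire* if it is defined on all of $\mathbb R$.

## 2. Model

### 2.1. Static games

A game is given by a compact convex set $X\subset\mathbb R^n$ of diameter $D>0$ and a continuous map $F:X\to\mathbb R^n$. A profile $x\in X$ is an *equilibrium* for the incentive $p\in\mathbb R^n$ if

$$\langle F(x)+p,\;y-x\rangle\ge0\qquad\text{for all }y\in X. \tag{1}$$

Equivalently, $\operatorname{gap}(x,p):=\max_{y\in X}\langle F(x)+p,x-y\rangle$ is zero. An equilibrium exists for every $p$ [13, Corollary 2.2.5]. We write $x^*(p)$ when it is unique.

**Atomic games.** Player $i$ chooses $x_i$ in a compact interval and pays $\ell_i(x)+p_ix_i$, where $\ell_i$ is convex in $x_i$. With $F_i=\partial\ell_i/\partial x_i$, condition (1) describes the Nash equilibria.

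**Non-atomic games.** The set $X$ is a product of simplices, one for each population. The vectors $F(x)$ and $p$ list the costs and payments of all actions.

The social cost $\Phi$ is continuously differentiable near $X$ and strictly convex on $X$. Its minimizer over $X$ is $x^\dagger$. The *externality* and the optimal incentive are

$$e(x)=\nabla\Phi(x)-F(x),\qquad p^\dagger=e(x^\dagger).$$

The *modulus of monotonicity* of the game is the nondecreasing function

$$\omega(r)=\min\{\langle F(x)-F(y),x-y\rangle:\ x,y\in X,\ |x-y|\ge r\},\qquad 0\le r\le D.$$

The game is *monotone* if $\omega\ge0$ and *strictly monotone* if $\omega(r)>0$ for all $r>0$. It is *strongly monotone* if $\omega(r)\ge\mu r^2$ for some $\mu>0$. Strict monotonicity is the assumption used in [1] to make non-atomic equilibria unique.

A *remainder modulus* of $\Phi$ is a nondecreasing function $\sigma:[0,D]\to[0,\infty)$ with the following property. For each $y\in X$ there is a matrix $H_y$ such that

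$$|\nabla\Phi(x)-\nabla\Phi(y)-H_y(x-y)|\le\sigma(|x-y|)\qquad\text{for all }x\in X. \tag{2}$$

### 2.2. Learning dynamics

At step $k$ the incentive is $p_k$ and the players choose $x_k\in X$. Write $c_k=F(x_k)+p_k$.

**Incentive update.** Starting from any $p_1$, the planner follows the rule of [1]:

$$p_{k+1}=(1-\beta_k)p_k+\beta_k\,e(x_k). \tag{3}$$

**Assumption 1.** The step sizes satisfy $\beta_k\in(0,1)$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$.

The planner's clock and its windows are

$$t_k=\sum_{j<k}\beta_j,\qquad W(k,\tau)=\{j\ge k:\ t_j<t_k+\tau\}.$$

Note that $\sum_{j\in W(k,\tau)}\beta_j\to\tau$ as $k\to\infty$. We say that $z_k\to z$ *in mean* if $\sum_{j\in W(k,1)}\beta_j|z_j-z|\to0$.

An incentive sequence is *slow* if it is bounded and $|p_j-p_k|\le\pi(|t_j-t_k|)$ for some concave nondecreasing $\pi$ with $\pi(0+)=0$. The sequence (3) is slow, with $\pi$ linear, because it stays in the convex hull of $\{p_1\}\cup e(X)$.

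**Strategy update.** We prescribe no rule. We assume only that the players' total regret vanishes on the planner's windows, which is a weak form of low adaptive regret [14].

**Assumption 2.** For every $\tau>0$,

$$\limsup_{k\to\infty}\ \max_{y\in X}\sum_{j\in W(k,\tau)}\beta_j\langle c_j,x_j-y\rangle\le0 .$$

Let $\operatorname{Reg}(k,l)=\max_{y\in X}\sum_{j=k}^l\langle c_j,x_j-y\rangle$. In non-atomic games this is the sum of the populations' regrets. In atomic games it is the sum of the players' regrets for their linearized costs. For slow incentives, Lemma 2 in the appendix verifies Assumption 2 in each of the following cases.

- **(L1) Equilibrium tracking:** $\operatorname{gap}(x_k,p_k)\to0$.
- **(L2) Low regret on intervals:** $\operatorname{Reg}(k,l)\le Cl^a$ for all $k\le l$, and $\beta_k=(k+1)^{-b}$ with $0\le a<b\le1$. The usual analysis of online gradient descent [15] gives $a=1/2$.
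- **(L3) Arbitrary no-regret play:** the game is strictly monotone, $\operatorname{Reg}(1,k)\le o(k)$, and $\beta_k$ is nonincreasing with $k\beta_k\to0$.

The players in [1] use

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kf(x_k,p_k),\qquad \gamma_k\to0,\quad \beta_k/\gamma_k\to0, \tag{4}$$

where $f$ takes values in $X$. The proof in [1] uses its hypothesis on $f$ only to obtain (L1). Lemma 2 includes a precise version of that step.

## 3. General results

### 3.1. Fixed point analysis

Fixed points of the mechanism are known to be socially optimal [1, 2]. We need a quantitative form of this fact.

**Proposition 1.** *If $x$ is an equilibrium for $p$, then*

$$\Phi(x)-\Phi(x^\dagger)\le D\,|e(x)-p|. \tag{5}$$

*The pair $(x^\dagger,p^\dagger)$ is the only one satisfying both (1) and $p=e(x)$. In a strictly monotone game, $x^*(p)$ is unique and uniformly continuous in $p$.*

### 3.2. Convergence to the optimal incentive mechanism

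**Theorem 1.** *Let the game be strictly monotone, let the planner use (3), and let Assumptions 1 and 2 hold. Suppose that at least one of the following holds:*

- **(D1)** *$\Phi$ has a remainder modulus $\sigma$ with $\displaystyle\lim_{r\downarrow0}\frac{r^2\sigma(r)}{\omega(r)}=0$.*
- **(D2)** *$F=\nabla P$ for a continuously differentiable function $P$.*

*Then $p_k\to p^\dagger$, and $x_k\to x^\dagger$ in mean. Under (L1), $(x_k,p_k)\to(x^\dagger,p^\dagger)$.*

Under Assumption 2 alone, one cannot ask for more than convergence of the strategies in mean, since players may deviate at sparse steps. Taylor's theorem gives the following instances of (D1), where $\mu>0$ is arbitrary.

| Social cost | Remainder modulus | (D1) holds if |
|---|---|---|
| $C^1$ | $o(1)$ | $\omega(r)\ge\mu r^2$ |
| $C^2$ | $o(r)$ | $\omega(r)\ge\mu r^3$ |
| $C^3$ | $O(r^2)$ | $\omega(r)/r^4\to\infty$ as $r\downarrow0$ |
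| quadratic | $0$ | the game is strictly monotone |

The proof reduces the problem to the equation

$$\dot p=e(x^*(p))-p, \tag{6}$$

whose right side may be merely continuous. We then compare equilibria that are a short time $h$ apart. A displacement of size $r$ lowers an averaged social cost at a rate of order $\omega(r)/h^2$. Exchanging the average with $\nabla\Phi$ costs an error of order $r\sigma(r)/h$. Along a moving path $r$ is at least of order $h$, so under (D1) the decrease dominates.

The next result shows that the third row of the table is sharp, even for polynomial data.

**Proposition 2.** *There is a three-player atomic game with polynomial costs and $\omega(r)\ge r^4/300$, together with a strongly convex polynomial social cost, with the following property. Let the players use (4) with $f(x,p)=x^*(p)$, and take $\beta_k=(k+N)^{-1}$ and $\gamma_k=(k+N)^{-2/3}$. For all large $N$, some trajectory of (3)–(4) satisfies (L1) and $\inf_k|x_k-x^\dagger|>0$.*

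The learning rule and the step sizes meet all the requirements of [1]. Multiplying $F$, $\Phi$ and $p_1$ by one positive constant leaves the strategies unchanged. Hence no bound $\omega(r)\ge Ar^4$ suffices, however large $A$ is.

### 3.3. A corrected update for all monotone games

The failure in Proposition 2 arises because the average of $\nabla\Phi$ differs from $\nabla\Phi$ at the average. This suggests a repair. Fix $\kappa>0$, $y_1\in X$ and $w_1\in\mathbb R^n$, and set

$$\begin{aligned}
p_k&=\nabla\Phi(y_k)-w_k,\\
y_{k+1}&=(1-\beta_k)y_k+\beta_kx_k,\\
w_{k+1}&=(1-\beta_k)w_k+\beta_k\big(F(x_k)-\kappa(x_k-y_k)\big).
\end{aligned} \tag{7}$$

For quadratic $\Phi$ and $\kappa=0$ this would be exactly (3). The incentives are still slow, and $F$ is still evaluated only at the current profile. The new requirement is that the planner evaluate the gradient of its own cost at the average $y_k$. Tolls computed from averaged flows appear in [5], for travelers who play exact equilibria.

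**Theorem 2.** *Let the game be monotone, let the planner use (7), and let Assumptions 1 and 2 hold. Then $y_k\to x^\dagger$. All conclusions of Theorem 1 also hold if the game is strictly monotone, or if equilibria are unique and (L1) holds.*

For players who are only known to satisfy Assumption 2, neither monotonicity hypothesis can be weakened.

**Proposition 3.** *Let Assumption 1 hold.*

1. *The update (3) gives $x_k\to x^\dagger$ in mean, for every strictly convex quadratic $\Phi$ and every play satisfying Assumption 2, if and only if the game is strictly monotone.*
2. *The update (7) gives $y_k\to x^\dagger$, for every social cost $\Phi$ and every play satisfying Assumption 2, if and only if the game is monotone.*

## 4. Applications

Throughout this section the planner uses the original update (3), and Assumptions 1 and 2 hold.

### 4.1. Atomic networked aggregative games

Players choose from compact intervals and have costs

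$$\ell_i(x)=\frac{\eta}{q}|x_i|^q+\frac12M_{ii}x_i^2+x_i\sum_{i'\ne i}M_{ii'}x_{i'},$$

where $\eta>0$, $q\ge2$ and $M+M^\top$ is positive semidefinite. The case $q=2$ contains every strongly monotone quadratic network game of the form studied in [1]. That paper uses a weaker spectral condition, but treats unconstrained strategies and a squared-distance social cost. For $q>2$ the game need not be strongly monotone or have a potential.

**Proposition 4.** *The conclusions of Theorem 1 hold in each of these cases: $q=2$; $q\le3$ and $\Phi\in C^2$; $q<4$ and $\Phi\in C^3$; $\Phi$ is quadratic; $M$ is symmetric.*

### 4.2. Atomic Cournot competition

Firm $i$ produces $x_i\in[0,K_i]$ at a convex $C^1$ cost $\nu_i(x_i)$. The price is $\theta-\delta\sum_ix_i$ with $\delta>0$. The social cost is the negative of total profit plus a strictly convex $C^1$ environmental damage. In [1], quantities are unconstrained, production costs are linear, the damage is $\lambda|x|^2$, and convergence is proved for $\lambda>\delta$.

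**Proposition 5.** *The conclusions of Theorem 1 hold for all such production costs and damages, including $\lambda|x|^2$ for every $\lambda>0$.*

### 4.3. Non-atomic routing games

Consider any finite network with finitely many origin–destination pairs and fixed demands. Let $X$ be the polytope of link flows. Each link $a$ has a convex, strictly increasing $C^1$ latency $\ell_a$, and $\Phi(x)=\sum_ax_a\ell_a(x_a)$. The update (3) becomes

$$p_{a,k+1}=(1-\beta_k)p_{a,k}+\beta_k\,x_{a,k}\,\ell_a'(x_{a,k}).$$

Route costs are sums of link costs, so regret is the same whether it is computed on routes or on links.

**Proposition 6.** *From any initial tolls, $p_{a,k}\to x_a^\dagger\ell_a'(x_a^\dagger)$ on every link. The link flows converge to $x^\dagger$ in mean, and in the ordinary sense under (L1).*

This makes the local result of [2] global. It includes quartic latencies, for which $x^*$ can fail to be Lipschitz.

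## 5. Conclusion

For smooth social costs, the externality-based update converges in every strictly monotone game whose modulus dominates $r^4$, and it can fail at $r^4$. Potential games and quadratic social costs need only strict monotonicity. The corrected update reaches all monotone games. In each case, vanishing regret is all that is asked of the players.

These results are asymptotic and concern compact strategy sets. They do not cover non-monotone games that happen to satisfy (C1) or (C2). We do not know whether the first two rows of the table in Section 3.2 are sharp.

## Appendix A. Proofs

We often use the following fact. If $g$ is continuous on a compact set, then for every $\delta>0$ there is $C_\delta$ with

$$|g(z)-g(z')|\le\delta+C_\delta|z-z'|. \tag{8}$$

### A.1. Proof of Proposition 1

By convexity and (1),

$$\Phi(x)-\Phi(x^\dagger)\le\langle F(x)+p,x-x^\dagger\rangle+\langle e(x)-p,x-x^\dagger\rangle\le D|e(x)-p|.$$

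Thus $p=e(x)$ forces $x=x^\dagger$. Conversely, $F(x^\dagger)+p^\dagger=\nabla\Phi(x^\dagger)$, so $(x^\dagger,p^\dagger)$ satisfies (1).

Let $z$ be an equilibrium for $p'$. For all $x\in X$ and all $p$, condition (1) at $z$ gives

$$\omega(|x-z|)\le\langle F(x)-F(z),x-z\rangle\le\langle F(x)+p,x-z\rangle+D|p-p'|. \tag{9}$$

If $x$ is an equilibrium for $p$, this yields $\omega(|x-z|)\le D|p-p'|$. Under strict monotonicity, uniqueness and uniform continuity follow. ∎

### A.2. Two lemmas on the strategy update

In both lemmas, Assumption 1 holds and $(p_k)$ is slow.

**Lemma 1.** *In a strictly monotone game, Assumption 2 holds if and only if $x_k-x^*(p_k)\to0$ in mean.*

*Proof.* Put $a_j=|x_j-x^*(p_j)|$ and fix $\delta\in(0,D)$. Every $r\in[0,D]$ satisfies $r\le\delta+D\omega(r)/\omega(\delta)$. Apply (9) with $z=x^*(p_k)$ and $p=p_j$, first to $x=x_j$ and then to $x=x^*(p_j)$. The triangle inequality gives, for all $j$ and $k$,

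$$a_j\le2\delta+\frac{D}{\omega(\delta)}\Big(\langle c_j,x_j-x^*(p_k)\rangle+2D|p_j-p_k|\Big). \tag{10}$$

A window of length $1$ is covered by $m$ consecutive windows of length $1/m$. Sum (10) with weights $\beta_j$ over each of them, taking $k$ to be its first index. Assumption 2 gives

$$\limsup_k\sum_{j\in W(k,1)}\beta_ja_j\le2\delta+\frac{2D^2\pi(1/m)}{\omega(\delta)}.$$

Let $m\to\infty$ and then $\delta\to0$.

Conversely, (8) gives $\langle c_j,x_j-y\rangle\le\operatorname{gap}(x_j,p_j)\le\delta+C_\delta a_j$ for all $y\in X$. So convergence in mean implies Assumption 2. ∎

**Lemma 2.** *Each of (L1), (L2) and (L3) implies Assumption 2. Moreover, the update (4) satisfies (L1) if $f$ is continuous, equilibria are unique, and for each $p$ the solutions of $\dot x=f(x,p)-x$ in $X$ converge to $x^*(p)$ uniformly over all such solutions.*

*Proof.* The case (L1) is immediate.

Under (L2), we have $\beta_j\ge1/(j+1)$, so the last index $l$ of $W(k,\tau)$ is $O(k)$ for fixed $\tau$. Since $\beta_j$ decreases, summation by parts bounds the sum in Assumption 2 by $C\beta_kl^a=O(k^{a-b})$.

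Under (L3), we have $\frac1k\sum_{j\le k}(t_k-t_j)=\frac1k\sum_{j<k}j\beta_j\to0$. By concavity of $\pi$, also $\frac1k\sum_{j\le k}|p_j-p_k|\to0$. Averaging (10) over $j\le k$ shows that $A_k:=\sum_{j\le k}a_j=o(k)$. If $A_j\le\varepsilon j$ for all $j\ge k$, then

$$\sum_{j=k}^l\beta_ja_j\le\beta_lA_l+\sum_{j=k}^{l-1}(\beta_j-\beta_{j+1})A_j\le\varepsilon\Big(k\beta_k+\sum_{j=k+1}^l\beta_j\Big).$$

Hence $a_k\to0$ in mean, and Lemma 1 applies.

For the last claim, interpolate $(x_k)$ linearly on the clock $\sum_{j<k}\gamma_j$. Any sequence of indices tending to infinity has a subsequence along which $p_k$ tends to some $p$ and the interpolations, shifted to step $k$, converge locally uniformly. Since $\beta_j/\gamma_j\to0$ and the incentives are slow, they tend to $p$ uniformly on bounded intervals of the shifted clock. The limit is therefore an entire solution of $\dot x=f(x,p)-x$ in $X$. By uniform attraction it is the constant $x^*(p)$. Thus $\operatorname{gap}(x_k,p_k)\to0$ along the subsequence, which proves (L1). ∎

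If equilibria are unique, compactness shows that $x^*$ is continuous and that (L1) is equivalent to $x_k-x^*(p_k)\to0$.

### A.3. Proof of Theorem 1

**Step 1: reduction to entire solutions.** Let $\hat p$ be the piecewise linear function with $\hat p(t_k)=p_k$. It is bounded and Lipschitz, and its derivative on $(t_j,t_{j+1})$ is $e(x_j)-p_j$. By Lemma 1, (8) and the uniform continuity of $x^*$,

$$\int_t^{t+1}\big|\hat p'-e(x^*(\hat p))+\hat p\big|\to0\qquad\text{as }t\to\infty.$$

By the Arzelà–Ascoli theorem, every limit point of $(p_k)$ is then the value at $0$ of a bounded entire solution of (6).

It suffices to prove that every such solution is the constant $p^\dagger$. Indeed, then $p_k\to p^\dagger$ and $x^*(p_k)\to x^\dagger$. The claims about $x_k$ follow from Lemma 1 and the remark after Lemma 2.

Fix a bounded entire solution $p$. Put $x(t)=x^*(p(t))$ and $c=F(x)+p$. Then $p$ is Lipschitz, $x$ is uniformly continuous, and

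$$\dot p=\nabla\Phi(x)-c,\qquad \langle c(t),x(t)-z\rangle\le0\quad\text{for all }z\in X. \tag{11}$$

Since $p$ is bounded, we also have

$$p(t)=\int_0^\infty \exp(-T)\,e(x(t-T))\,dT. \tag{12}$$

So it is enough to show that $x\equiv x^\dagger$. Steps 2–4 do this under (D1), and Step 5 does it under (D2).

**Step 2: an averaged descent inequality.** Let $0<h\le1$. For a bounded continuous function $g$, define

$$\bar g(t)=\mathbb E\,g(s):=\frac1h\int_{-\infty}^t\exp\Big(\frac{s-t}{h}\Big)g(s)\,ds .$$

Then $\bar g$ is $C^1$ and $h\dot{\bar g}=g-\bar g$. Put

$$y=\bar x\in X,\qquad G=hc-p=F(x)-(1-h)c .$$

Averaging the equation in (11) gives $p-\bar p=h\big(\overline{\nabla\Phi(x)}-\bar c\big)$. Therefore

$$G-\bar G=h\big(c-\overline{\nabla\Phi(x)}\big). \tag{13}$$

Define

$$Q=\overline{\langle G,x\rangle}-\langle\bar G,y\rangle,\qquad R(t)=\mathbb E\langle G(t)-G(s),x(t)-x(s)\rangle .$$

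Expanding $R$ and differentiating $Q$ give

$$\langle G-\bar G,x-y\rangle=R-Q,\qquad h\dot Q=R-2Q. \tag{14}$$

Since $\mathbb E(x(s)-y(t))=0$, we can write

$$Q(t)=\mathbb E\langle F(x(s))-F(y(t)),x(s)-y(t)\rangle+(1-h)\,\mathbb E\langle c(s),y(t)-x(s)\rangle .$$

The last term is nonnegative by (11). Also, (11) gives $\langle c(t)-c(s),x(t)-x(s)\rangle\le0$. Hence

$$Q(t)\ge\mathbb E\,\omega(|x(s)-y(t)|),\qquad R(t)\ge\mathbb E\,\omega(|x(t)-x(s)|). \tag{15}$$

Finally, take the inner product of (13) with $\dot y=(x-y)/h$. By (11) and (14),

$$\big\langle\overline{\nabla\Phi(x)},\dot y\big\rangle\le-\frac{R-Q}{h^2}. \tag{16}$$

**Step 3: the commutator.** When (2) is averaged around $y(t)$, the linear term cancels. Thus

$$\big|\overline{\nabla\Phi(x)}-\nabla\Phi(y)\big|\le\mathbb E\,\sigma(|x(s)-y(t)|).$$

We also have $h|\dot y|\le\mathbb E|x(t)-x(s)|$. Let $\psi(r)=r\sigma(r)$. Since $\sigma$ is nondecreasing, $\sigma(r)r'\le\psi(r)+\psi(r')$ for all $r,r'$. Multiplying the two bounds gives

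$$\big\langle\nabla\Phi(y)-\overline{\nabla\Phi(x)},\dot y\big\rangle\le\frac1h\Big(\mathbb E\,\psi(|x(s)-y(t)|)+\mathbb E\,\psi(|x(t)-x(s)|)\Big). \tag{17}$$

Fix $\varepsilon\in(0,1)$. By (D1), there is $r_0\in(0,D]$ with $r^2\sigma(r)\le\varepsilon\omega(r)/6$ for $r\le r_0$. Choose $h\in(0,\varepsilon]$ so small that $\varepsilon h\le r_0$ and $h\psi(D)\le\omega(r_0)/6$.

Then $h\psi(r)\le\omega(r)/6$ for all $r\ge\varepsilon h$. For $r\le r_0$ this follows from $h\le r/\varepsilon$, and for $r\ge r_0$ it follows from the choice of $h$. As $\psi$ is nondecreasing,

$$h\psi(r)\le\tfrac16\big(\omega(r)+\omega(\varepsilon h)\big)\qquad\text{for all }r\in[0,D]. \tag{18}$$

Define

$$V=\Phi(y)+\frac{2Q}{3h}.$$

Combining (14)–(18), we obtain

$$\dot V\le-\frac{R-Q}{h^2}+\frac{2(R-2Q)}{3h^2}+\frac{Q+R+2\omega(\varepsilon h)}{6h^2}=\frac{2\omega(\varepsilon h)-R-Q}{6h^2}.$$

Splitting a segment of length at least $m\delta$ into $m$ equal pieces shows that $\omega(m\delta)\ge m^2\omega(\delta)$. Taking $m=\lfloor r/\delta\rfloor$ gives $\omega(r)\ge(r/\delta-1)\omega(\delta)$. With $\delta=\varepsilon h$, (15) then yields $R\ge(|\dot y|/\varepsilon-1)\,\omega(\varepsilon h)$. Since $Q\ge0$,

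$$\dot V\le\alpha\Big(3-\frac{|\dot y|}{\varepsilon}\Big),\qquad \alpha:=\frac{\omega(\varepsilon h)}{6h^2}>0. \tag{19}$$

**Step 4: conclusion under (D1).** Let $\varepsilon\to0$, so that $h\to0$ as well. Let $\chi$ be a bounded modulus of continuity of $x$. Then, uniformly in $t$,

$$|x-y|\le\int_0^\infty\chi(hv)\exp(-v)\,dv\to0 .$$

Since $G=hc-p$, we have $|G(t)-G(t-hv)|\le Ch(1+v)$ with $C$ independent of $h$. By (14),

$$0\le\frac Qh\le C\int_0^\infty(1+v)\chi(hv)\exp(-v)\,dv+2C|x-y|\to0$$

uniformly in $t$. Hence $\sup_t|V(t)-\Phi(x(t))|\to0$.

Choose a time $t_\varepsilon$ with $V(t_\varepsilon)\ge\sup V-\min(\alpha,\varepsilon)$. Integrating (19) over $[t_\varepsilon-T,t_\varepsilon]$ gives

$$|y(t_\varepsilon)-y(t_\varepsilon-T)|\le\varepsilon(3T+1)\qquad\text{for all }T\ge0 .$$

So $x(t_\varepsilon-T)-x(t_\varepsilon)\to0$ for each $T$. By (12) and dominated convergence, $p(t_\varepsilon)-e(x(t_\varepsilon))\to0$. Now (5) gives $\Phi(x(t_\varepsilon))\to\Phi(x^\dagger)$. Consequently

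$$\sup_t\Phi(x(t))=\lim_{\varepsilon\to0}\ \sup V=\lim_{\varepsilon\to0}V(t_\varepsilon)=\Phi(x^\dagger),$$

and $x\equiv x^\dagger$.

**Step 5: conclusion under (D2).** Now $x^*(p)$ is the unique minimizer of $P+\langle p,\cdot\rangle$ over $X$. We use the standard dual function

$$U(p)=\max_{z\in X}\{P(x^\dagger)-P(z)+\langle p,x^\dagger-z\rangle\}\ge0 .$$

The maximizer is unique and continuous in $p$, so $U$ is $C^1$ with $\nabla U(p)=x^\dagger-x^*(p)$. By (11) and convexity,

$$\frac{d}{dt}U(p)=\langle x^\dagger-x,\nabla\Phi(x)-c\rangle\le-\big(\Phi(x)-\Phi(x^\dagger)\big).$$

Since $U(p(t))$ is bounded, $x(t)\to x^\dagger$ along some sequence of times tending to $-\infty$. Along that sequence,

$$U(p)=P(x^\dagger)-P(x)+\langle p,x^\dagger-x\rangle\to0 .$$

The function $U(p(t))$ is nonnegative and nonincreasing, so it vanishes identically. The differential inequality then gives $x\equiv x^\dagger$. ∎

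### A.4. Proof of Proposition 2

**The game.** Write a profile as $x=(a,b,z)$, and put $u=(a,b)$, $q=a^2-b^2$ and $\zeta=z-ab$. Define

$$\ell_1=\frac{a^4}{12}+\frac{a^2b^2}{2}-ab,\qquad \ell_2=\frac{b^4}{12}+\frac{a^2b^2}{2}+ab,\qquad \ell_3=\frac{z^2}{2}-2abz,$$

$$\Phi=\tfrac12(a^2+b^2)+q\zeta+\tfrac12\zeta^2 .$$

We have $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=I$. Let $X\subset[-\frac12,\frac12]^3$ be a cube centered at $0$ on which $\Phi$ is strongly convex. Then $x^\dagger=0$. The Jacobian of $F$ is

$$J(x)=\begin{pmatrix}a^2+b^2&2ab-1&0\\ 2ab+1&a^2+b^2&0\\ -2b&-2a&1\end{pmatrix},$$

so that

$$\langle J(x)d,d\rangle=(ad_1+bd_2)^2+(d_3-bd_1-ad_2)^2 .$$

Integrate this along a segment from $x$ to $x+d$ in $X$, and write $d'=(d_1,d_2)$. There are two cases.

- If $|d'|\ge|d_3|/2$, use the first square. The expression inside it is affine along the segment with slope $|d'|^2$, so the integral is at least $|d'|^4/12\ge|d|^4/300$.
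- Otherwise, use the second square. Since $|u|\le1$, it is at least $d_3^2/4\ge|d|^2/5\ge|d|^4/300$.

Thus $\omega(r)\ge r^4/300$. In particular, each cost is strictly convex in the player's own strategy.

**The limiting dynamics.** The matrix $J(0)$ is invertible. Near $0$ we therefore have $x^*(p)=F^{-1}(-p)$, which is smooth, and (6) becomes $\dot x=-J^{-1}\nabla\Phi$. Direct computation gives

$$J(x)\,(-b,a,q)^\top=-(a,b,0)^\top-q\nabla\zeta=-\nabla\Phi+\zeta\,\nabla(q+\zeta).$$

Hence

$$\dot x=(-b,a,q)^\top-\zeta\,J^{-1}\nabla(q+\zeta).$$

The vector $(-b,a,q)$ is orthogonal to $\nabla\zeta=(-b,-a,1)$. In the coordinates $(u,\zeta)$, the dynamics are thus

$$\dot u=(-b,a)+O(|\zeta|),\qquad \dot\zeta=-m(x)\zeta, \tag{20}$$

where $m$ is smooth and $m(0)=1$. Near the origin, the surface $\zeta=0$ is filled with periodic orbits.

**The discrete dynamics.** Fix $\rho>0$ so small that the ball $|x|\le4\rho$ lies in the interior of $X$, and that on this ball $J$ is invertible and $\frac12\le m\le\frac32$. Start from $x_1=(\rho,0,0)$ and $p_1=-F(x_1)$. Let $v_k=x^*(p_k)$, with coordinates $(u_k,\zeta_k)$. The constants below depend on $\rho$ but not on $N$ or $k$.

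Suppose that $|v_j|\le2\rho$ for all $j\le k$. For large $N$ and these $j$, we have $|v_{j+1}-v_j|\le C\beta_j$, and so

$$|x_{j+1}-v_{j+1}|\le(1-\beta_j^{2/3})|x_j-v_j|+C\beta_j .$$

Since $x_1=v_1$ and $2(\beta_j^{1/3}-\beta_{j+1}^{1/3})\le\beta_j$, induction gives $|x_j-v_j|\le2C\beta_j^{1/3}$. Thus (3) is an Euler step for (6) with error $O(\beta_j^{4/3})$. By (20) and Taylor's theorem,

$$|\zeta_{j+1}|\le(1-\tfrac12\beta_j)|\zeta_j|+O(\beta_j^{4/3}),\qquad \big||u_{j+1}|-|u_j|\big|=O\big(\beta_j|\zeta_j|+\beta_j^{4/3}\big).$$

We have $\zeta_1=0$ and $\sum_j\beta_j^{4/3}=O(N^{-1/3})$. Summing the first estimate and then the second gives

$$|\zeta_{k+1}|+\tfrac12\sum_{j\le k}\beta_j|\zeta_j|=O(N^{-1/3}),\qquad \big||u_{k+1}|-\rho\big|=O(N^{-1/3}).$$

For large $N$, it follows that $|v_{k+1}|\le|u_{k+1}|+\frac12|u_{k+1}|^2+|\zeta_{k+1}|\le2\rho$. The estimates therefore hold for all $k$. They give $x_k-v_k\to0$, which is (L1), and $|x_k|\ge\rho/2$ for all $k$ when $N$ is large. ∎

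### A.5. Proof of Theorem 2

The sequences $y_k$ and $w_k$ are bounded and have increments $O(\beta_k)$. Since $\nabla\Phi$ is uniformly continuous on $X$, the incentives are slow.

Define probability measures on $X$ by $\nu_1=\delta_{y_1}$ and $\nu_{k+1}=(1-\beta_k)\nu_k+\beta_k\delta_{x_k}$. The mean of $\nu_k$ is $y_k$. Put

$$u_k=\int F\,d\nu_k,\qquad d_k=\frac{u_k-w_k}{\kappa},\qquad Q_k=\int\langle F(x),x-y_k\rangle\,d\nu_k(x).$$

Subtracting $F(y_k)$ from $F(x)$ does not change the last integral, so $Q_k\ge0$ by monotonicity. All these sequences are bounded, and

$$\begin{aligned}
c_k&=\nabla\Phi(y_k)+F(x_k)-u_k+\kappa d_k,\\
d_{k+1}&=d_k+\beta_k(x_k-y_k-d_k),\\
Q_{k+1}&=(1-\beta_k)Q_k+\beta_k(1-\beta_k)\langle F(x_k)-u_k,x_k-y_k\rangle .
\end{aligned}$$

Let $E_k=\Phi(y_k)-\Phi(x^\dagger)+Q_k+\frac\kappa2|d_k|^2$. These identities give

$$E_{k+1}-E_k=\beta_k\big(\langle c_k,x_k-y_k\rangle-Q_k-\kappa|d_k|^2\big)+o(\beta_k). \tag{21}$$

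Let $B_k=\langle u_k,y_k-d_k-x^\dagger\rangle$. The increment of $y_k-d_k$ is $\beta_kd_k$. Using the formula for $c_k$ and convexity of $\Phi$, we get, for some constant $K$,

$$\begin{aligned}
B_{k+1}-B_k&=\beta_k\big(\langle F(x_k)-u_k,y_k-d_k-x^\dagger\rangle+\langle u_k,d_k\rangle\big)+o(\beta_k)\\
&\le\beta_k\big(\langle c_k,y_k-x^\dagger\rangle-\Phi(y_k)+\Phi(x^\dagger)+K|d_k|\big)+o(\beta_k).
\end{aligned} \tag{22}$$

Fix $\varepsilon\in(0,1)$. Put $V_k=E_k+\varepsilon B_k$ and $z_k=(1-\varepsilon)y_k+\varepsilon x^\dagger\in X$. Combine (21) and (22), using $\varepsilon K|d_k|\le\frac\kappa2|d_k|^2+\varepsilon^2K^2/(2\kappa)$ and the boundedness of $B_k$. This gives

$$V_{k+1}-V_k\le\beta_k\big(\langle c_k,x_k-z_k\rangle-\varepsilon V_k+K'\varepsilon^2\big)+o(\beta_k).$$

Here and below, the constants do not depend on $\varepsilon$.

Let $k'$ be the first index after $W(k,\tau)$. Over this window, $z_j$ and $V_j$ vary by $O(\tau)$. Summing over the window and applying Assumption 2 with $y=z_k$, we obtain

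$$V_{k'}\le(1-\varepsilon\tau)V_k+K''(\varepsilon^2\tau+\tau^2)+o(1).$$

Take $\tau=\varepsilon^2$ and iterate over consecutive windows. Then $\limsup V_k\le O(\varepsilon)$, and hence $\limsup E_k\le O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $E_k\to0$ and $y_k\to x^\dagger$.

Under either additional hypothesis, $x^*$ is continuous and $x_k-x^*(p_k)\to0$ in mean. We have $\sum_{j\in W(k,\tau)}\beta_j(x_j-y_j)=y_{k'}-y_k\to0$. Therefore

$$\sum_{j\in W(k,\tau)}\beta_j\big(x^*(p_j)-x^\dagger\big)\to0\qquad\text{for every }\tau>0 .$$

The oscillation of $x^*(p_j)$ over $W(k,\tau)$ tends to $0$ with $\tau$, uniformly in $k$. It follows that $x^*(p_k)\to x^\dagger$. So $x_k\to x^\dagger$ in mean, and in the ordinary sense under (L1).

By (8), $F(x_k)-\kappa(x_k-y_k)\to F(x^\dagger)$ in mean. The recursion for $w_k$ then gives

$$|w_j-F(x^\dagger)|\le\exp(t_k-t_j)\,|w_k-F(x^\dagger)|+o(1),$$

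uniformly for $k\le j\le k'$ with $\tau=1$. Iterating over consecutive windows yields $w_k\to F(x^\dagger)$, and hence $p_k\to p^\dagger$. ∎

### A.6. Proof of Proposition 3

Sufficiency follows from Theorems 1 and 2. For necessity, take distinct points $m\pm\Delta\in X$ and write $F(m\pm\Delta)=\bar F\pm\Gamma$.

Put $S_k=\sum_{j<k}\beta_js_j$, where $s_k=-1$ if $S_k>0$ and $s_k=1$ otherwise. Assumption 1 implies $S_k\to0$. Let the players choose $x_k=m+s_k\Delta$, and let $\Phi(x)=\frac\theta2|x-\xi|^2$ with $\xi\in X$ and $\theta>0$.

Any recursion $g_{k+1}=(1-\beta_k)g_k+\beta_k(g+s_kg'+o(1))$ converges to $g$, because $g_k-S_kg'$ satisfies the same recursion without the term $s_kg'$. It follows that $p_k\to\theta(m-\xi)-\bar F$ under both (3) and (7), and that $y_k\to m$ under (7). Thus $c_k=\theta(m-\xi)+s_k\Gamma+o(1)$. Uniformly in $y\in X$,

$$\sum_{j\in W(k,\tau)}\beta_j\langle c_j,x_j-y\rangle=\tau\big(\langle\Gamma,\Delta\rangle+\theta\langle m-\xi,m-y\rangle\big)+o(1).$$

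If the game is not strictly monotone, choose the points so that $\langle\Gamma,\Delta\rangle\le0$, and take $\xi=m$. Then Assumption 2 holds, but $|x_k-x^\dagger|=|\Delta|$ for all $k$.

If the game is not monotone, choose them so that $\langle\Gamma,\Delta\rangle<0$. Take $\xi=m+\Delta$ and $\theta=|\langle\Gamma,\Delta\rangle|/D^2$. Then Assumption 2 holds, but $y_k\to m\ne x^\dagger$. ∎

### A.7. Proofs of Propositions 4–6

**Aggregative games.** Here $F_i(x)=\eta|x_i|^{q-2}x_i+(Mx)_i$. For real $s,s'$ and $q\ge2$,

$$(|s|^{q-2}s-|s'|^{q-2}s')(s-s')\ge2^{2-q}|s-s'|^q .$$

Hence $\omega(r)\ge\mu r^q$ for some $\mu>0$. The first four cases satisfy (D1) by the table in Section 3.2. If $M$ is symmetric, (D2) holds with $P(x)=\frac\eta q\sum_i|x_i|^q+\frac12x^\top Mx$.

**Cournot competition.** Here $F_i(x)=\nu_i'(x_i)-\theta+\delta x_i+\delta\sum_{i'}x_{i'}$, so $\omega(r)\ge\delta r^2$. The negative of total profit is $\sum_i\nu_i(x_i)-\theta\sum_ix_i+\delta(\sum_ix_i)^2$, which is convex. Thus $\Phi$ is strictly convex and $C^1$, and (D1) holds.

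**Routing games.** The map $F_a(x)=\ell_a(x_a)$ is strictly monotone. It is the gradient of the Beckmann potential $\sum_a\int_0^{x_a}\ell_a$, so (D2) holds. The function $\ell_a(s)+s\ell_a'(s)$ is continuous and strictly increasing for $s\ge0$, so $\Phi$ is $C^1$ and strictly convex. Theorem 1 applies with $e_a(x)=x_a\ell_a'(x_a)$. ∎
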